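# Minimax estimation of the marginal location under a symmetric partially linear model with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a partially linear model with responses missing at random, in which both the errors and the values of the regression function are symmetrically distributed. The marginal location can then be estimated by applying an M-estimator to the fitted values. We ask which score should be used, and whether any other estimator can do better.

The two distributions range over gross-error neighbourhoods of given central models, normal for the errors and smooth and strictly log-concave for the regression values. We assume a Lipschitz nonparametric component, bounded error densities, error contamination below one half, and a response probability that is bounded below and lies in a VC class. We find the exact asymptotic minimax risk over all estimators, for bounded losses, and attain it with a corrected averaged M-estimator. The optimal score is not Huber's. It is continuously differentiable and, for a normal central model, is given by a confluent hypergeometric function. Inverse probability weighted M-estimators with smooth bounded scores, augmented or not, have a strictly larger worst-case variance, by a factor that can be arbitrarily large. For smooth designs we also obtain a variance lower bound at each fixed distribution.

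*Key words and phrases:* Averaged M-estimator, Efficiency bound, Least favourable distribution, Minimax variance, Missing at random.

## 1 Introduction

Consider independent and identically distributed observations from the partially linear model

$$y_i=m(\mathbf w_i)+\epsilon_i=\mathbf x_i^{\rm T}\boldsymbol\beta+g(t_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $\mathbf w_i=(\mathbf x_i,t_i)\in\mathbb R^d\times[0,1]$ is always recorded and $y_i$ is missing at random. Bianco, Boente, González-Manteiga and Pérez-González (2010) proposed three robust estimators of the marginal location $\theta$ of the response. Two of them weight the observed responses by inverse probabilities. The third, the *averaged M-estimator*, solves $\sum_i\psi(\widehat m(\mathbf w_i)-\theta)=0$. Its consistency rests on a double symmetry: both $\epsilon$ and $u=m(\mathbf W)-\theta$ are symmetric about zero.

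Later work removed this assumption. Sued and Yohai (2013) and Bianco *et al.* (2019) convolve fitted values with residuals, following Müller (2009). Bianco *et al.* (2020) and Sued, Valdora and Yohai (2020) add double protection. Asymptotic variances of the weighted estimators are given in Bianco *et al.* (2011, 2020). Efficiency was studied by Wang, Linton and Härdle (2004) for the mean and by Müller (2009) for expectations under parametric regression, without symmetry of $u$.

We ask instead what the double symmetry is worth. For a directly observed symmetric sample, the best variance is the inverse Fisher information (Stone, 1975). The minimax score under contamination was found by Huber (1964), with extensions by Collins and Wiens (1985). These results do not apply here, because the sample $m(\mathbf w_i)$ is itself estimated. We show that, in the worst case, Huber's variance functional must be replaced by

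$$V_\kappa(\psi,G)=\frac{E_G\psi^2+\kappa\,E_G\psi'^2}{(E_G\psi')^2}, \tag{2}$$

where $G$ is the law of $u$ and $\kappa>0$ measures the noise and the missingness. We find the saddle point of (2). We then prove that, over the class defined in Section 4, its value is the minimax variance among all estimators. To our knowledge, neither problem has been treated before.

The estimators are introduced in Section 2 and their computation in Section 3. Section 4 states the results and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Proposals

Let $\delta_i=1$ if $y_i$ is observed and $\delta_i=0$ otherwise, and let $(Y,\mathbf W,\delta)$, with $\mathbf W=(\mathbf X,T)$, be a generic observation. Throughout we assume that

- $\epsilon$ is independent of $(\mathbf W,\delta)$ and has a symmetric law $F$;
- $u=m(\mathbf W)-\theta$ has a symmetric law $G$;
- $p(\mathbf W)=P(\delta=1\mid\mathbf W)\ge A>0$.

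Let $\mathcal O$ be the set of odd bounded functions with a bounded Lipschitz derivative. We write $I(F)$ for the Fisher information for location and $v(\chi,F)=E_F\chi^2/(E_F\chi')^2$. A variance with zero denominator is infinite. The $L^2$ and $L^4$ norms over a new observation are denoted by $\|\cdot\|$ and $\|\cdot\|_4$.

### 2.1 The corrected averaged M-estimator

Take a score $\psi\in\mathcal O$ for the fitted values and a score $\chi$ for the residuals. Discarding at most two observations, split the sample into three blocks of size $n/3$.

- **Step 1.** From the first block, compute estimators $\widehat m$ and $\widehat p$, with $A\le\widehat p\le1$. Put $\widehat m_i=\widehat m(\mathbf w_i)$.
- **Step 2.** On the second block, solve $\sum_i\arctan(\widehat m_i-\widetilde\theta)=0$. Let $\widehat b$ be the average of $\psi'(\widehat m_i-\widetilde\theta)$ over this block, and $\widehat c$ the average of $\chi'(y_i-\widehat m_i)$ over its complete cases. Put $\widehat\omega=\psi'(\widehat m-\widetilde\theta)/\widehat p$.
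- **Step 3.** Summing over the third block, compute
$$\widetilde\theta+\frac{3}{n\widehat b}\sum_i\left\{\psi(\widehat m_i-\widetilde\theta)+\delta_i\,\widehat\omega(\mathbf w_i)\,\frac{\chi(y_i-\widehat m_i)}{\widehat c}\right\}. \tag{3}$$
If (3) is undefined, use $\widetilde\theta$.
- **Step 4.** Let $\widehat\theta$ be the average of (3) over the three cyclic orderings of the blocks.

The first term in braces gives a Newton step for the averaged M-estimator. The second is an adjustment for the estimation of $m$, of the type studied by Newey (1994). The rotation of blocks is the device of Schick (1986) and Chernozhukov *et al.* (2018).

When $E|\mathbf X|^2<\infty$, the weight can be adapted to the design. Let
$$\mathcal H=\{\mathbf x^{\rm T}\mathbf b+a(t):\ \mathbf b\in\mathbb R^d,\ Ea^2(T)<\infty\},$$
a Hilbert space with inner product $\langle h_1,h_2\rangle_p=E(p\,h_1h_2)$. Let $\omega_\psi\in\mathcal H$ be defined by $\langle\omega_\psi,h\rangle_p=E\{\psi'(u)h\}$ for all $h\in\mathcal H$. The *projected version* of $\widehat\theta$ takes as $\widehat\omega$ an estimator of $\omega_\psi$ computed from the first two blocks.

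### 2.2 The minimax scores

We first recall Huber's (1964) theorem. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $0<\alpha<1$, let $k_\alpha$ solve $2\Phi(k)-1+2\varphi(k)/k=1/(1-\alpha)$, and put
$$\psi^{\rm H}_\alpha(x)=\max\{-k_\alpha,\min(x,k_\alpha)\},\qquad V_{\rm H}(\alpha)=\frac1{(1-\alpha)\{2\Phi(k_\alpha)-1\}}.$$
Consider the neighbourhood $\{(1-\alpha)\Phi+\alpha H: H\text{ symmetric}\}$. It contains the law $G^{\rm H}_\alpha$ whose density has logarithmic derivative $-\psi_\alpha^{\rm H}$, and $I(G^{\rm H}_\alpha)=1/V_{\rm H}(\alpha)$. Moreover, $v(\psi^{\rm H}_\alpha,F)\le V_{\rm H}(\alpha)$ for every continuous $F$ in the neighbourhood.

Now fix $0<\alpha_1<1$, $0<\alpha_2<1/2$ and $\sigma>0$. Fix also a law $G_0$ with a positive, even, $C^2$ density $q_0$ such that $\xi=-q_0'/q_0$ satisfies $\xi'>0$. With $H$ ranging over symmetric laws, define
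$$\mathcal G=\{(1-\alpha_1)G_0+\alpha_1H\},\qquad \mathcal F=\{(1-\alpha_2)N(0,\sigma^2)+\alpha_2H\}.$$

For the residuals we use Huber's solution, $\chi^*(x)=\psi^{\rm H}_{\alpha_2}(x/\sigma)/\sigma$, which is the likelihood score of $F^*=G^{\rm H}_{\alpha_2}(\cdot/\sigma)$. We set
$$\kappa=\frac1{A\,I(F^*)}=\frac{\sigma^2V_{\rm H}(\alpha_2)}{A}. \tag{4}$$

For the fitted values, let $\psi_r$, $r>0$, solve
$$\kappa\psi''=\psi-\xi\,(1-\kappa\psi')\ \text{ on }[-r,r],\qquad\psi(0)=0,\quad\psi'(r)=0. \tag{5}$$
Put $k(r)=\psi_r(r)$ and choose $r$ so that
$$M(r):=\int_{-r}^rq_0+\frac{2q_0(r)}{k(r)}=\frac1{1-\alpha_1}. \tag{6}$$
With $k=k(r)$, define
$$\psi^*(x)=\begin{cases}\psi_r(x),&|x|\le r,\\ k\,\mathrm{sgn}(x),&|x|>r,\end{cases}\qquad q^*(x)=(1-\alpha_1)\begin{cases}q_0(x),&|x|\le r,\\ q_0(r)e^{-k(|x|-r)},&|x|>r.\end{cases}$$
Let $G^*$ be the law with density $q^*$, and put
$$V^*=\left\{(1-\alpha_1)\int_{-r}^r\psi_r'\,q_0\right\}^{-1}.$$

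## 3 Algorithm

### 3.1 Computation of the preliminary estimators

The following choice of $\widehat m$ needs no moments of $\mathbf X$ or $\epsilon$. Take $\nu>0$ such that $c_0=(1-\alpha_2)e^{-\nu^2\sigma^2/2}-\alpha_2>0$, and let
$$\rho(x)=1-\frac{\sin\nu x}{\nu x}=\frac1\nu\int_0^\nu(1-\cos sx)\,ds.$$
Let $\mathcal H_n$ consist of the functions $\mathbf x^{\rm T}\mathbf b+a(t)$ with $a$ constant on each of $J=\lceil n^{1/3}\rceil$ equal subintervals of $[0,1]$.

On the first block, $\widehat m$ minimizes $\sum_i\delta_i\rho(y_i-f(\mathbf w_i))$ over $f\in\mathcal H_n$. Likewise, $\widehat p$ minimizes $\sum_i(\delta_i-\pi(\mathbf w_i))^2$ over $\pi$ in a class $\mathcal C$ specified in Section 4. It is enough to come within $1$ of each infimum.

### 3.2 Computation of the minimax score

The function $M$ is continuous and strictly decreasing, so (6) can be solved by bisection. For $G_0=\Phi$ we have $\xi(x)=x$, and substitution in (5) gives
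$$\psi_r(x)=\frac1{1+\kappa}\left\{x-\frac{K(x)}{K'(r)}\right\},\qquad K(x)=x\;{}_1F_1\!\left(\frac12+\frac1{2\kappa};\frac32;\frac{x^2}2\right).$$
When $\kappa=1/2$ the solution is elementary:
$$\psi_r(x)=\frac{2x}3\left\{1-\frac{e^{(x^2-r^2)/2}}{1+r^2}\right\},\qquad M(r)=2\Phi(r)-1+\frac{3(1+r^2)\varphi(r)}{r^3}.$$
For example, $r=2$ corresponds to $\alpha_1\approx0.053$, $k=16/15$ and $V^*\approx1.855$.

## 4 Main results

In the following conditions, $e_n$ is a sequence with $n^{-1/2}\le e_n=o(n^{-1/4})$.

**A1** $\psi\in\mathcal O$ and $b=E\psi'(u)\ne0$.

**A2** $F$ has a bounded density. The score $\chi$ is odd, bounded and Lipschitz, $\chi'$ has bounded variation, and $c=E\chi'(\epsilon)\neq0$.

**A3** $\|\min(|\widehat m-m|,1)\|=O_P(e_n)$ and $e_n\|\widehat p-p\|=o_P(n^{-1/2})$.

**A4** $E|\mathbf X|^2<\infty$, $\widehat m-m\in\mathcal H$, $\|\widehat m-m\|_4=O_P(e_n)$ and $e_n\|\widehat\omega-\omega_\psi\|=o_P(n^{-1/2})$.

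**A5** $I(F)<\infty$, $E|\mathbf X|^2<\infty$, $E\,\mathrm{Cov}(\mathbf X\mid T)$ is nonsingular and $\beta_1\ne0$. Given $\mathbf S=(X_2,\dots,X_d,T)$, the variable $u$ has a positive, locally absolutely continuous density $q(z\mid\mathbf s)$. Its score $\ell=-(\partial_z\log q)(u\mid\mathbf S)$ is such that $E(\ell^2\mid T)$ is bounded and $E(|\mathbf X|^2\ell^2)<\infty$.

**Theorem 4.1.** *Assume **A1** and **A2**. Then*
$$\sqrt n(\widehat\theta-\theta)\xrightarrow{D}N\!\left(0,\ \frac{E\psi^2(u)+v(\chi,F)\,E(p\,\omega^2)}{\{E\psi'(u)\}^2}\right) \tag{7}$$

*a) with $\omega=\psi'(u)/p$, if **A3** holds;*

*b) with $\omega=\omega_\psi$ for the projected version, if **A4** holds.*

**Theorem 4.2.** *Assume **A5** and let*
$$V_{\rm eff}=\inf_{\psi\in\mathcal O}\frac{E\psi^2(u)+E(p\,\omega_\psi^2)/I(F)}{\{E\psi'(u)\}^2},$$
*which is the infimum over $\psi$ and $\chi$ of the variance in Theorem 4.1 b). For each $\eta>0$ there is a submodel $\{P_\tau\}$ through the true law, differentiable in quadratic mean at $\tau=0$, with marginal location $\theta+\tau$ and Fisher information at most $1/V_{\rm eff}+\eta$. Both $p$ and $F$ are fixed along it. Hence no regular estimator has asymptotic variance below $V_{\rm eff}$, even if $p$ and $F$ are known.*

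We now turn to the neighbourhoods of Section 2.2.

**Theorem 4.3.** *Let $\kappa>0$.*

*a) Problem (5) has a unique solution for each $r>0$, and (6) has a unique root. Moreover, $G^*\in\mathcal G$, $\psi^*\in\mathcal O$, $0<\psi^{*\prime}<1/\kappa$ on $(-r,r)$, and $\psi^{*\prime\prime}(r-)<0$.*

*b) For every $G\in\mathcal G$ and every odd, bounded, Lipschitz $\psi$,*
$$V_\kappa(\psi^*,G)\le V_\kappa(\psi^*,G^*)=V^*\le V_\kappa(\psi,G^*).$$
*The last inequality is strict unless $\psi$ is a multiple of $\psi^*$.*

Fix $d\ge1$ and $L\ge1/\sigma$. Let $\mathcal C$ be a pointwise measurable VC-subgraph class of functions with values in $[A,1]$ that contains the constant $A$. Logistic response probabilities truncated below at $A$ are an example. Let $\mathcal P$ be the set of all laws in our model such that

- $G\in\mathcal G$;
- $F\in\mathcal F$, and $F$ has a density bounded by $L$;
- $g$ is $L$-Lipschitz and $p\in\mathcal C$.

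Nothing else is required of $\boldsymbol\beta$ or of the design. Let $\widehat\theta^*$ be the estimator of Section 2.1 with scores $\psi^*$ and $\chi^*$, with $\kappa$ given by (4), and with the preliminary estimators of Section 3.1.

**Theorem 4.4.** *Let $\mathcal L$ be a bounded, continuous, even loss, nondecreasing on $[0,\infty)$, and let $Z\sim N(0,V^*)$. Then, with the infimum taken over all estimators $\theta_n$,*
$$\lim_{n\to\infty}\inf_{\theta_n}\sup_{P\in\mathcal P}E_P\mathcal L\{\sqrt n(\theta_n-\theta(P))\}=\lim_{n\to\infty}\sup_{P\in\mathcal P}E_P\mathcal L\{\sqrt n(\widehat\theta^*-\theta(P))\}=E\mathcal L(Z).$$

The lower bound is obtained near the following law $P^*\in\mathcal P$:
$$X_1\sim G^*,\quad T=2G^*(|X_1|)-1,\quad m(\mathbf W)=X_1,\quad p\equiv A,\quad F=F^*. \tag{8}$$
Any other covariates are independent standard normal variables. Under $P^*$, $T$ is uniform and $\boldsymbol\beta$ is identified, since $T$ does not reveal the sign of $X_1$.

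To compare with earlier proposals, let $\psi_1\in\mathcal O$, $\Psi(z)=E\psi_1(z+\epsilon)$ and
$$V_{\rm W}(\psi_1,P)=\frac{E\Psi^2(u)+E[\mathrm{Var}\{\psi_1(u+\epsilon)\mid u\}/p]}{\{E\Psi'(u)\}^2}.$$
This is the smallest of the three asymptotic variances of weighted M-estimators in Bianco *et al.* (2020, Theorem 3.1.1). It is also the smallest sandwich variance of an augmented estimating function $\delta\psi_1(Y-\theta)/p+(1-\delta/p)f(\mathbf W)$, the best choice being $f=\Psi(u)$. The weighted simplified and weighted imputed estimators use functions of this form.

**Corollary 4.1.**

*a) $V_{\rm W}(\psi_1,P^*)>V^*$ for every $\psi_1\in\mathcal O$. More generally, a regular asymptotically linear estimator has variance greater than $V^*$ at $P^*$ if the conditional mean of its influence function given $\mathbf W$ is proportional to $\Psi(u)$.*

*b) If $G_0=\Phi$, then*
$$V_{\rm H}(\alpha_1)+\kappa\le V^*<(1+\kappa)V_{\rm H}(\alpha_1)=V_\kappa(\psi^{\rm H}_{\alpha_1},G^{\rm H}_{\alpha_1}),$$
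*and $V^*/\kappa\to1/(1-\alpha_1)$ as $\kappa\to\infty$.*

*c) If $G_0=\Phi$, then*
$$\frac1{V^*}\sup_{P\in\mathcal P}\ \inf_{\psi_1\in\mathcal O}V_{\rm W}(\psi_1,P)\ \ge\ \frac{A+\alpha_2/(1-\alpha_2)}{A+\sigma^2V_{\rm H}(\alpha_2)}.$$
*The right side tends to infinity as $A\to0$ and $\sigma\to0$.*

### 4.1 Some comments

In Huber's theory the minimax score is the likelihood score of the least favourable law. Here it is not: $-q^{*\prime}/q^*$ drops from $\xi(r)$ to $k$ at $r$, whereas $\psi^*$ is continuously differentiable. The two are linked by
$$\{q^*(1-\kappa\psi^{*\prime})\}'=-q^*\psi^*. \tag{9}$$
The reason is that the law of $m(\mathbf W)$ can be shifted in two ways, by moving the regression function or by reweighting the design. The hardest shift moves $m$ at speed $\kappa\psi^{*\prime}(u)$ and reweights the design with score $\psi^*(u)$. The same division into transport and change of mass underlies the Wasserstein–Fisher–Rao metric (Chizat *et al.*, 2018; Liero, Mielke and Savaré, 2018).

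Keeping Huber's score and his usual constant costs little for small $\kappa$. In the example of Section 3.2, $(1+\kappa)V_{\rm H}(\alpha_1)\approx1.903$, against $V^*\approx1.855$. As $\kappa\to\infty$ the ratio tends to $1/\{2\Phi(k_{\alpha_1})-1\}$, which is about $1.34$ for $\alpha_1=0.1$.

The loss from weighting the responses can be much larger, by Corollary 4.1 c), even if the score is chosen with knowledge of $P$. Part a) includes $A=1$, so the covariates help even when no response is missing. Its second statement covers influence functions of the form that Sued and Yohai (2013) obtain for convolution estimators.

## 5 Final comments

Over the class $\mathcal P$, no estimator improves on a corrected M-estimator of the fitted values. The minimax procedure uses Huber's score for the residuals and the score $\psi^*$ for the fitted values.

As in Huber's theorem, the contamination is symmetric, and the central models and contamination levels are given. The estimator relies on model (1) and on both symmetries, and we do not claim double protection for it. Theorem 4.4 needs no assumption on preliminary estimators, but approaching the pointwise bound $V_{\rm eff}$ uses **A4** and scores suited to the true law. We have not derived the limit law of the uncorrected kernel-based averaged estimator.

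## 6 Appendix

The letter $C$ denotes a positive constant that may change from line to line.

### 6.1 Asymptotic distribution and efficiency

PROOF OF THEOREM 4.1. It suffices to expand (3). Put $\Delta=\widehat m-m$, let $\bar\Delta$ be its truncation to $[-1,1]$, and put $\eta=\widetilde\theta-\theta$. In both cases $\|\bar\Delta\|=O_P(e_n)$. By Markov's inequality given the first block, the average of $|\bar\Delta(\mathbf w_i)|$ over the second block is $O_P(e_n)$. We use repeatedly that $|f(x+\Delta)-f(x)|\le C|\bar\Delta|$ for bounded Lipschitz $f$.

Since $\arctan$ has bounded variation, the Dvoretzky–Kiefer–Wolfowitz inequality shows that the second-block average of $\arctan(\widehat m_i-\theta-s)$ is $E\arctan(u-s)+O_P(e_n)$, uniformly in $s$. This expectation is decreasing in $s$, vanishes at $0$, and has derivative bounded away from zero on $[-1,1]$. Hence $\eta=O_P(e_n)$, and so $\widehat b-b=O_P(e_n)$.

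Let $\mu(s)=E\chi(\epsilon-s)$. By **A2**, $\mu$ and $\mu'$ are bounded and Lipschitz, with $\mu(0)=0$ and $\mu'(0)=-c$. Given the first block, $\delta\chi'(Y-\widehat m)$ is bounded and has mean $-E\{p\,\mu'(\Delta)\}=cEp+O(\|\bar\Delta\|)$. Hence $\widehat c-c=O_P(e_n)$.

In case a), $\|\widehat\omega-\omega\|\le C(\|\bar\Delta\|+|\eta|+\|\widehat p-p\|)$. Thus $e_n\|\widehat\omega-\omega\|=o_P(n^{-1/2})$ in both cases.

Now condition on the first two blocks. Let $\widehat\Lambda$ be the summand in (3), and let $\Lambda=\psi(u)+\delta\,\omega\,\chi(\epsilon)/c$. We have
$$\psi(u+\Delta-\eta)=\psi(u)+\psi'(u)(\bar\Delta-\eta)+O(\bar\Delta^2+\eta^2),\qquad\mu(\Delta)=-c\bar\Delta+O(\bar\Delta^2).$$
These follow from Taylor's formula if $|\Delta|\le1$, and from boundedness otherwise. Since $E\psi(u)=0$,
$$E\widehat\Lambda=-b\eta+E[\{\psi'(u)-p\omega\}\bar\Delta]+E[p(\omega-\widehat\omega c/\widehat c)\bar\Delta]+O_P\big(\eta^2+E\{(1+|\widehat\omega|)\bar\Delta^2\}\big).$$

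The second term is zero in case a). In case b) it would be zero with $\Delta\in\mathcal H$ in place of $\bar\Delta$. As $|\Delta-\bar\Delta|\le\Delta^2$, it is $O(\|\Delta\|_4^2)$. The third term is $o_P(n^{-1/2})$ by the Cauchy–Schwarz inequality. The last is $O_P(e_n^2)$, by boundedness of $\widehat\omega$ in case a) and by the $L^4$ rate in case b). Therefore $E\widehat\Lambda=-b\eta+o_P(n^{-1/2})$.

Next,
$$\|\widehat\Lambda-\Lambda\|=O_P\big(e_n+\|\widehat\omega-\omega\|+\|\omega\bar\Delta\|\big)=o_P(1),$$
because $\|\omega\bar\Delta\|\le R\|\bar\Delta\|+\|\omega1_{|\omega|>R}\|$ for every $R$. Let $\bar\Lambda$ be the third-block average of $\Lambda$. By Chebyshev's inequality, (3) equals
$$\theta+\eta+\widehat b^{-1}\{\bar\Lambda-b\eta+o_P(n^{-1/2})\}=\theta+\bar\Lambda/b+o_P(n^{-1/2}).$$
Averaging over the three orderings gives
$$\widehat\theta-\theta=\frac1{nb}\sum_{i=1}^n\Lambda_i+o_P(n^{-1/2}). \tag{10}$$
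The two terms of $\Lambda$ are centred and uncorrelated, which yields (7). □

In case a), the same proof gives (10) along any sequence of laws for which **A3** holds, the error densities are uniformly bounded, and $|b|$, $|c|$ and $\inf_{|s|\le1}E\{1+(u-s)^2\}^{-1}$ stay away from zero.

PROOF OF THEOREM 4.2. Smooth, compactly supported odd functions are dense among the odd functions in $L^2(F)$. Hence $\inf_\chi v(\chi,F)=1/I(F)$, which identifies $V_{\rm eff}$ as the stated infimum.

*The least favourable direction.* Use $(u,\mathbf S)$ as coordinates for $\mathbf W$. Each $h=\mathbf x^{\rm T}\mathbf b+a(t)\in\mathcal H$ is affine in $u$ for fixed $\mathbf S$, with slope $\gamma=b_1/\beta_1$. Let $\Pi$ be the orthogonal projection onto the space $L^2_{\rm odd}$ of odd functions of $u$. Thus $\Pi f$ is the odd part of $E(f\mid u)$.

By the rank condition in **A5**, $|\mathbf b|+\|a(T)\|\le C\|h\|$. The moment conditions then show that
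$$Bh=\Pi(\ell h-\gamma)$$
defines a bounded operator from $\mathcal H$ to $L^2_{\rm odd}$. Since $\partial_z(qh)=-(\ell h-\gamma)q$, integration by parts gives
$$E\{f'(u)h\}=E\{f(u)(\ell h-\gamma)\} \tag{11}$$
for bounded Lipschitz $f$. So, for $\psi\in\mathcal O$, the adjoint satisfies $B^*\psi=\omega_\psi$, and $E\psi'(u)=E(\psi\,B1)$.

On $L^2_{\rm odd}$ consider the equivalent inner product
$$[f_1,f_2]=E(f_1f_2)+\langle B^*f_1,B^*f_2\rangle_p/I(F).$$
Let $\psi_0=\{\mathrm{Id}+BB^*/I(F)\}^{-1}B1$. Then $E\psi'(u)=[\psi,\psi_0]$ for $\psi\in\mathcal O$. Since $\mathcal O$ is dense, $1/V_{\rm eff}=[\psi_0,\psi_0]$. From now on take $h=B^*\psi_0/I(F)$. Then $B(1-h)=\psi_0$, and
$$1/V_{\rm eff}=\|B(1-h)\|^2+I(F)E(ph^2). \tag{12}$$

*The submodel.* Let $\zeta(u,\mathbf S)$ be bounded, with $E\zeta=0$ and $\Pi\zeta=0$. Put $z_\tau=z+\tau\{h(z,\mathbf s)-1\}$. For small $\tau$, give the design the density
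$$q_\tau(z,\mathbf s)=q(z_\tau\mid\mathbf s)\,(1+\tau\gamma)\,\{1+\tau\zeta(z_\tau,\mathbf s)\}$$
with respect to the product of Lebesgue measure and the law of $\mathbf S$. Take $m+\tau h$ as the regression function, and keep $p$ and $F$.

By a change of variables, $z_\tau$ has law $\{1+\tau E(\zeta\mid u=z)\}G(dz)$, which is symmetric. Since $m+\tau h=\theta+\tau+z_\tau$, the resulting law $P_\tau$ lies in the model and has marginal location $\theta+\tau$.

*Its information.* The maps $U_\tau f(z,\mathbf s)=f(z_\tau,\mathbf s)\sqrt{1+\tau\gamma}$ are $L^2$ isometries, strongly continuous in $\tau$. Let $s_0=\ell(1-h)+\gamma$, which is square integrable. Direct differentiation gives
$$U_\tau\sqrt q-\sqrt q=\frac12\int_0^\tau(1+t\gamma)^{-1}\,U_t(s_0\sqrt q)\,dt.$$
Hence $\sqrt{q_\tau}=U_\tau\{\sqrt q\sqrt{1+\tau\zeta}\}$ is differentiable in $L^2$ at zero, with score $s_0+\zeta$.

Given $\mathbf W$, the response is shifted by $\tau h$. This conditional model is differentiable in quadratic mean, and its difference quotients have squared norm at most $h^2I(F)/4$. By dominated convergence, $P_\tau$ is differentiable in quadratic mean, with information
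$$\|s_0+\zeta\|^2+I(F)E(ph^2).$$

By (11), $Es_0=0$. Thus $\Pi s_0-s_0$ is an $L^2$ limit of admissible functions $\zeta$: truncate it, then subtract the mean and the image under $\Pi$. Since $\Pi s_0=B(1-h)$, the information can be made arbitrarily close to (12). The last assertion follows from the convolution theorem (van der Vaart, 1998, Theorem 8.8). □

### 6.2 The saddle point

PROOF OF THEOREM 4.3. a) Let $K$ solve the homogeneous equation $\kappa(q_0K')'=q_0K$, with $K(0)=0$ and $K'(0)=1$. On $[0,\infty)$, $q_0K'$ cannot decrease while $K\ge0$, so $K'>0$ there.

The solutions of the equation in (5) that vanish at $0$ are odd, by uniqueness for the initial value problem. They differ by multiples of $K$. Hence exactly one has $\psi'(r)=0$, and it depends continuously on $r$.

The function $w=\psi_r'$ vanishes at $\pm r$ and satisfies
$$\kappa w''-\kappa\xi w'=(1+\kappa\xi')w-\xi'. \tag{13}$$
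At an interior minimum with $w\le0$, the left side of (13) would be nonnegative and the right side negative. So $w>0$ on $(-r,r)$. At a maximum, (13) gives $\kappa w\le\kappa\xi'/(1+\kappa\xi')<1$.

Positivity implies $w'(r)\le0$. If $w'(r)=0$, then (13) gives $w''(r)<0$, so $w<0$ just to the left of $r$, which is impossible. Thus $w'(r)<0$. By (5), $\kappa w'(r)=k(r)-\xi(r)$, so
$$0<k(r)<\xi(r). \tag{14}$$

If $r_1>r$, then $\psi_{r_1}-\psi_r$ is a multiple of $K$ with positive derivative at $r$. Hence $k(r_1)>\psi_{r_1}(r)>k(r)$.

Let $\widetilde q_r$ equal $q_0$ on $[-r,r]$ and $q_0(r)e^{-k(r)(|x|-r)}$ elsewhere, so that $M(r)=\int\widetilde q_r$. By (14) and the monotonicity of $\xi$, we have $\widetilde q_r>q_0$ for $|x|>r$. As $k$ is increasing, also $\widetilde q_r>\widetilde q_{r_1}$ there. So $M$ is continuous and strictly decreasing.

As $r\to0$, (14) gives $k(r)\to0$, and $M(r)\to\infty$. As $r\to\infty$, $q_0(r)/k(r)\to0$, and $M(r)\to1$. Therefore (6) has a unique root.

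For this root, $q^*$ is a density and $q^*\ge(1-\alpha_1)q_0$, with equality on $[-r,r]$. So $G^*\in\mathcal G$, and its contaminating part is carried by $\{|x|>r\}$. Finally, $\psi^*\in\mathcal O$ because $\psi_r'(\pm r)=0$.

b) The function $q^*(1-\kappa\psi^{*\prime})$ is continuous. It satisfies (9) on $(-r,r)$ by (5), and outside $[-r,r]$ because the tails are exponential. Integration by parts gives, for every bounded Lipschitz $\psi$,
$$E_{G^*}\psi'=E_{G^*}(\psi\psi^*+\kappa\psi'\psi^{*\prime}). \tag{15}$$
Taking $\psi=\psi^*$ gives
$$E_{G^*}(\psi^{*2}+\kappa\psi^{*\prime2})=E_{G^*}\psi^{*\prime}=1/V^*,$$
so $V_\kappa(\psi^*,G^*)=V^*$. The Cauchy–Schwarz inequality in (15) gives $V_\kappa(\psi,G^*)\ge V^*$, with equality only for multiples of $\psi^*$.

For the other inequality we adapt Huber's argument. Let $Q=2\psi^{*\prime}-\kappa\psi^{*\prime2}-\psi^{*2}$. By a), $Q\ge-k^2$ everywhere, with equality for $|x|\ge r$. Hence $E_GQ\ge E_{G^*}Q=1/V^*$ for all $G\in\mathcal G$. Since $x^2/y\ge2x-y$ for $y>0$,
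$$1/V_\kappa(\psi^*,G)\ge E_GQ\ge1/V^*.\qquad\square$$

### 6.3 The minimax risk

**Lemma 6.1.** *The estimators of Section 3.1 satisfy **A3** with $e_n=n^{-1/3}\sqrt{\log n}$, uniformly over $\mathcal P$.*

PROOF. Write $d(f)=\|\min(|f-m|,1)\|$ and $D_f=\delta\{\rho(Y-f)-\rho(Y-m)\}$. The characteristic function $\phi_F$ of $F\in\mathcal F$ lies in $[c_0,1]$ on $[0,\nu]$. So
$$E\rho(\epsilon-x)-E\rho(\epsilon)=\frac1\nu\int_0^\nu\phi_F(s)(1-\cos sx)\,ds\in[c_0\rho(x),\rho(x)].$$
The function $\rho$ is bounded, Lipschitz and comparable to $\min(x^2,1)$. Therefore
$$C^{-1}d^2(f)\le ED_f\le Cd^2(f),\qquad ED_f^2\le Cd^2(f). \tag{16}$$

For $0<\eta<1$, truncating the argument of $\rho$ at $\pm1/\eta$ changes $\rho$ by at most $C\eta$. The truncated functions $y-f$, $f\in\mathcal H_n$, form a VC-subgraph class of index $O(J)$ with envelope $1/\eta$. Hence the $\eta$-covering numbers of $\{D_f\}$ in $L^2$ of any probability measure are at most $(C/\eta)^{CJ}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

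Let $P_n$ be the empirical law of the first block. We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). For a class bounded by $2$, with these covering numbers and second moments at most $s^2\le4$, it gives
$$E\sup|(P_n-P)D|\le C\left\{s\sqrt{J\log(C/s)/n}+J\log(C/s)/n\right\}.$$
Consequently, for $s\ge e_n$,
$$E\sup_{d(f)<s}|(P_n-P)D_f|\le Cse_n. \tag{17}$$

Some $f_0\in\mathcal H_n$ has $|f_0-m|\le L/J$. By (16), $P_nD_{f_0}=O_P(e_n^2)$, so $P_nD_{\widehat m}$ is bounded above by a term of order $O_P(e_n^2)$.

On the shell $2^je_n\le d(f)<2^{j+1}e_n$ we have $ED_f\ge4^je_n^2/C$. By (17) and Markov's inequality, the probability that $P_nD_f$ falls below half of this bound somewhere on the shell is $O(2^{-j})$. Summing over large $j$ gives $d(\widehat m)=O_P(e_n)$.

For $\widehat p$, apply the same argument to $D_\pi=(\delta-\pi)^2-(\delta-p)^2$. Here $ED_\pi=\|\pi-p\|^2$ and $ED_\pi^2\le4\|\pi-p\|^2$, and the covering bound holds because $\mathcal C$ is a VC-subgraph class. So $\|\widehat p-p\|=O_P(e_n)$. Finally, $e_n^2=o(n^{-1/2})$, and no constant depends on $P$. □

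PROOF OF THEOREM 4.4. *Upper bound.* Take any sequence of laws in $\mathcal P$. The uncontaminated parts of $G$ and $F$ keep $b$, $c$ and $\inf_{|s|\le1}E\{1+(u-s)^2\}^{-1}$ away from zero. By Lemma 6.1, expansion (10) holds along the sequence, and its summands are uniformly bounded.

By Huber's theorem, $v(\chi^*,F)\le1/I(F^*)$. Since $p\ge A$, the variance in (7) is at most $V_\kappa(\psi^*,G)$, which is at most $V^*$ by Theorem 4.3. By Lindeberg's theorem, every subsequence has a further subsequence along which $\sqrt n(\widehat\theta^*-\theta)$ converges to $N(0,V)$ for some $V\le V^*$. The upper limit of the maximal risk is therefore at most $E\mathcal L(Z)$.

*Lower bound.* Start from $P^*$ in (8), for which $\theta=0$ and $u=X_1$. The function $h=\kappa\psi^{*\prime}$ is even and Lipschitz, and vanishes outside $[-r,r]$. Since $q^*$ is bounded below on $[-r,r]$, we can write $h(X_1)=a(T)$ with $a$ Lipschitz on $[0,1]$.

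For small $\tau$, the map $z_\tau(x)=x+\tau\{h(x)-1\}$ is an increasing bi-Lipschitz bijection of $\mathbb R$. Define $P_\tau$ by giving $X_1$ the density $q^*(z_\tau(x))z_\tau'(x)$ and taking $x_1+\tau a(t)$ as the regression function. Keep $T$ the same function of $X_1$, and leave $p$, $F$ and the other covariates unchanged.

Under $P_\tau$, the regression function equals $\tau+z_\tau(X_1)$, and $z_\tau(X_1)\sim G^*$. So $P_\tau\in\mathcal P$ and $\theta(P_\tau)=\tau$ for small $\tau$.

The logarithms of the densities of $G^*$ and $F^*$ are Lipschitz. Hence $\log(dP_\tau/dP^*)$ is bounded by $C|\tau|$ and is almost surely differentiable at $\tau=0$. By (9), its derivative is
$$S^*=\psi^*(u)+\delta\,\kappa\,\psi^{*\prime}(u)\,\chi^*(\epsilon).$$
Dominated convergence gives differentiability in quadratic mean. By (4),
$$ES^{*2}=E_{G^*}\psi^{*2}+A\kappa^2I(F^*)\,E_{G^*}\psi^{*\prime2}=E_{G^*}(\psi^{*2}+\kappa\psi^{*\prime2})=1/V^*.$$

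The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) now gives, for any estimators $\theta_n$,
$$\sup_{\mathcal T\text{ finite}}\ \liminf_{n\to\infty}\ \max_{t\in\mathcal T}E_{P_{t/\sqrt n}}\mathcal L\{\sqrt n(\theta_n-t/\sqrt n)\}\ge E\mathcal L(Z).$$
Each $P_{t/\sqrt n}$ belongs to $\mathcal P$ for large $n$, which completes the proof. □

PROOF OF COROLLARY 4.1. a) The Cramér–Rao inequality gives $\mathrm{Var}\,\psi_1(z+\epsilon)\ge\Psi'(z)^2/I(F^*)$. Thus $V_{\rm W}(\psi_1,P^*)\ge V_\kappa(\Psi,G^*)$.

The function $\Psi$ is $C^2$, because $\psi_1'$ is bounded and the density of $F^*$ has an integrable derivative. But $\psi^{*\prime\prime}$ jumps at $r$. So $\Psi$ is not a nonzero multiple of $\psi^*$, and Theorem 4.3 gives the strict inequality.

For the second statement, regularity along $P_\tau$ and Le Cam's third lemma imply that the influence function has covariance $1$ with $S^*$. Its variance therefore exceeds $V^*$ unless it equals $V^*S^*$. In that case its conditional mean given $\mathbf W$ is $V^*\psi^*(u)$, which is not proportional to $\Psi(u)$.

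b) We omit $\alpha_1$ from Huber's notation. Theorem 4.3 and the Cauchy–Schwarz inequality give $V^*\ge V_\kappa(\psi^*,G^{\rm H})\ge V_{\rm H}+\kappa$. They also give
$$V^*<V_\kappa(\psi^{\rm H},G^*)\le V_{\rm H}+\frac{\kappa}{G^*([-k_{\alpha_1},k_{\alpha_1}])}\le(1+\kappa)V_{\rm H}.$$
The last two inequalities become equalities when $G^{\rm H}$ replaces $G^*$.

For the limit, $V^*\ge\kappa/G^*([-r,r])\ge\kappa/(1-\alpha_1)$. Conversely, using the identity truncated at $\pm R$ as a score gives
$$V^*\le R^2/b_R^2+\kappa/b_R,\qquad b_R=(1-\alpha_1)\{2\Phi(R)-1\}.$$
Divide by $\kappa$, let $\kappa\to\infty$, and then let $R\to\infty$.

c) Take $m=X_1\sim G^{\rm H}$, $p\equiv A$ and $F=(1-\alpha_2)N(0,\sigma^2)+\alpha_2N(0,s^2)$, with $s\ge\sigma$. This law is in $\mathcal P$. Let $\Psi_s$ be the convolution of $\psi_1$ with $N(0,s^2)$, let $N$ be the numerator of $V_{\rm W}$, and put $\lambda=\alpha_2/\{(1-\alpha_2)A\}$.

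Decompose the conditional variance between and within the two components of $F$, and apply the Cramér–Rao inequality to the second component. This gives
$$N\ge\|\Psi\|^2+\lambda\|\Psi-\Psi_s\|^2+\alpha_2s^2\|\Psi_s'\|^2. \tag{18}$$

On $[0,\infty)$, $1-G^{\rm H}$ is at most a constant times the density of $G^{\rm H}$. As $\Psi_s$ is odd,
$$\|\Psi_s\|^2=4\int_0^\infty\Psi_s\Psi_s'\,(1-G^{\rm H})\le C\|\Psi_s\|\,\|\Psi_s'\|.$$
Hence $\|\Psi_s\|\le C\sqrt N/s$. Also $\|\Psi\|\le\sqrt N$, so (18) yields
$$(1+C/s)N\ge(1+\lambda)\|\Psi\|^2\ge(1+\lambda)V_{\rm H}\{E\Psi'(u)\}^2,$$
where $C$ does not depend on $\psi_1$ or $s$. Letting $s\to\infty$ gives $\sup_P\inf_{\psi_1}V_{\rm W}\ge(1+\lambda)V_{\rm H}$. The claim follows from b) and (4). □
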